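# Exact Extended Delivery Time of Non-work-preserving Transmission under Semi-Markov Primary Traffic and Imperfect Sensing, with Sharp Bounds for Exponential Idle Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interweave cognitive radio, a secondary packet may be interrupted and repeated many times before it is delivered. Usman, Yang and Alouini found the distribution of this extended delivery time for a fixed-size packet when the primary busy and idle periods are exponential. Their result for imperfect periodic sensing, in which an idle channel may be reported busy, is an approximation. For the same protocol, we obtain the exact distribution function as a finite sum, with arbitrary busy and idle distributions that may be correlated through a finite Markov chain. The formula simplifies if either kind of period is of phase type. In the exponential model, the earlier approximation underestimates the mean delay caused by sensing errors by the factor $1+\lambda/\mu$, where $\lambda$ and $\mu$ are the mean busy and idle periods. We then prove a distribution-free result for exponential idle periods and i.i.d. busy periods with finite mean. The mean idle time lost after an interruption is at most $2+p_e/(1-p_e)$ sensing intervals, where $p_e$ is the error probability, and the constant 2 is optimal. Under the same assumptions, we bound the Laplace transform of the service time and find the delay transform of the secondary queue with Poisson arrivals.

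**Index Terms.** Cognitive radio, extended delivery time, periodic sensing, semi-Markov traffic, M/G/1 queue.

## I. Introduction

Cognitive radio allows a secondary user (SU) to use licensed spectrum that a primary user (PU) leaves unoccupied. Under interweave access, the SU releases the channel whenever the PU returns, and it must then find a new opportunity by sensing. If transmission is not work-preserving, the interrupted packet is sent again from its beginning. The time from the arrival of a packet to the end of its successful attempt is called the extended delivery time (EDT) [1].

The usual analysis of the EDT assumes exponential busy and idle periods, although measured traffic is better described by semi-Markov models [2]. With periodic sensing, the assumption matters in two ways. The SU can overlook entire idle periods, and the PU activity can stay aligned with the sensing instants for a long time. This paper accounts for both effects exactly. For exponential idle periods, it also determines how costly they can be.

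### A. Previous Work

The closest work is that of Usman, Yang and Alouini [3]; see also their later journal paper [4]. Our comparisons refer to [3]. For a two-state Markov PU, it gives the exact EDT distribution under continuous sensing and under perfect periodic sensing. For imperfect sensing, it neglects the possibility that the PU returns before an idle channel is recognized. Work-preserving transmission is treated in [5]. Multiple channels are considered in [6], and slotted access with adaptive modulation in [7]. All of these use exponential periods.

More is known when service resumes as soon as the server becomes available. Completion-time transforms for interrupted service go back to [8] and, for multimode systems, to [9]. Tail asymptotics for restarted jobs appear in [10], and sharp exponential approximations under memoryless resets in [11]. Secondary queues with general on and off periods are studied in [12], [13]. These results start from given service and interruption periods, whereas under periodic sensing their distributions must themselves be found. Periodic sensing of general on-off traffic is considered in [14], with throughput as the objective.

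We use three classical tools: first-entrance decompositions for regenerative phenomena [15], the time-reversal duality of fluctuation theory [16], and the M/G/1 queue with exceptional first service [17]. Our distribution-free bound is similar in spirit to Lorden's overshoot inequality [18]. However, it concerns hitting a lattice rather than crossing a level, and it involves no second moment.

### B. Contribution

We keep the access protocol of [3] and obtain the following results for a fixed-size packet.

1. Theorem 1 gives the exact EDT distribution under imperfect periodic sensing for semi-Markov traffic with finitely many types. No moment, density or non-lattice assumption is needed.
2. Corollary 1 removes the approximation in [3] and gives its exact error in the mean.
3. Theorem 2 assumes exponential idle periods and i.i.d. busy periods with finite mean. It shows that periodic sensing with interval $T_s$ multiplies the mean time from first access to delivery by
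$$1+\Big(\kappa+\frac{p_e}{1-p_e}\Big)\frac{T_s}{\mu},\qquad 0\le\kappa\le2,$$
relative to continuous sensing. Both ends of the range are optimal. The theorem also bounds the whole Laplace transform. To our knowledge, no bound on $\kappa$ that is uniform in the busy distribution and the sensing interval was known.

Section II describes the model, and Section III contains the EDT analysis. Section IV applies it to the secondary queue, and Section V concludes. The inequality behind Theorem 2 is proved in the Appendix.

## II. System Model and Problem Formulation

One channel alternates between busy and idle periods. Each period contains its left endpoint and has a type in $\{1,\dots,d\}$. With probability $F_{ij}(dx)$, a busy period of type $i$ has length in $dx$ and is followed by an idle period of type $j$. The matrix $G(dx)$ describes idle periods in the same way. Given its type, a period is independent of the past. The entries of $F$ and $G$ are arbitrary measures on $(0,\infty)$, and each row has total mass one. The model of [3] has $d=1$, with $F$ and $G$ exponential.

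We abbreviate the packet transmission time $T_{tr}$, the sensing interval $T_s$ and the error probability $p_e$ as
$$T=T_{tr}>0,\qquad h=T_s>0,\qquad p=p_e\in[0,1),\qquad q=1-p.$$

A packet arrives at time 0. The joint law of the channel status at that time, the remaining length of the current period and the type of the next period is arbitrary. In particular, stationary arrivals are allowed.

The SU senses at times $0,h,2h,\dots$. A busy channel is always reported busy. An idle channel is reported busy with probability $p$, independently of everything else. At the first idle report, the SU starts to transmit, and it monitors the channel while doing so. The attempt succeeds if at least $T$ units of idle time remain. Otherwise it is interrupted when the PU returns, say at time $u$, and sensing resumes at $u+h,u+2h,\dots$.

The time $T_{wait}$ from an interruption to the next attempt is called a waiting slot. The EDT $T_{ED}\in[T,\infty]$ is the completion time of the first successful attempt.

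We write $*$ for convolution of matrix measures, $\delta_x$ for a unit mass, $\mathbf 1$ for a column of ones, and $[z^n]$ for coefficient extraction. We take $0^0=1$.

## III. Extended Delivery Time Analysis

We first find the joint law of a waiting slot and the channel state at its end. The EDT distribution follows from this law. We then specialize the traffic model in stages.

### A. General Primary Traffic

At an idle instant, define the *state* as $(r,i)$, where $r>0$ is the remaining idle time and $i$ is the type of the next busy period. The state determines the law of the future of the channel.

If a busy period starts at time 0, the starting times of idle periods have mean measure
$$U=\sum_{k\ge0}F*(G*F)^{*k}.$$
This measure is finite on bounded sets, because there are finitely many types and all lengths are positive. If the initial busy period has type $j$, the law of the state at time $t$, restricted to the event that the channel is idle, is
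$$Q_t(j;dr,i)=\int_{[0,t]}\big[U(dx)\,G(t-x+dr)\big]_{ji},\qquad r>0. \tag{1}$$
The corresponding law from an idle state is
$$P_t\big((r,i);\cdot\big)=\begin{cases}\delta_{(r-t,i)},&r>t,\\ Q_{t-r}(i;\cdot),&r\le t.\end{cases} \tag{2}$$

Let $\nu_t$ be the corresponding law under the initial condition of the packet. For an initial idle state $e$, it equals $P_t(e;\cdot)$. For an initial busy period that ends at time $x$ and is followed by type $j$, it vanishes for $t<x$ and equals $\sum_i\int G_{ji}(dr)P_{t-x}((r,i);\cdot)$ for $t\ge x$. In general it is a mixture of these cases.

Define the formal power series
$$Q(z)=\sum_{n\ge1}Q_{nh}z^n,\qquad P(z)=\sum_{n\ge1}P_{nh}z^n,\qquad \nu(z)=\sum_{n\ge0}\nu_{nh}z^n.$$
Products of coefficients mean composition of kernels.

Let $W_n(j;\cdot)$ be the law of the state at the end of a waiting slot that starts with busy type $j$, restricted to $\{T_{wait}=nh\}$. Let $W_n^0$ be the same quantity for the first access of the packet. Their generating series are $W(z)$ and $W^0(z)$, and $W_0=0$.

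Imagine that sensing continues forever on the same grid. An idle report at time $nh$ is either the first one or follows a first one at some time $kh<nh$. The Markov property at $kh$ gives
$$qQ_{nh}=W_n+q\sum_{k<n}W_kP_{(n-k)h}.$$
The same identity holds with $\nu_{nh}$ and $W^0_n$ in place of $Q_{nh}$ and $W_n$. Therefore
$$W(z)=qQ(z)\big(I+qP(z)\big)^{-1},\qquad W^0(z)=q\nu(z)\big(I+qP(z)\big)^{-1}. \tag{3}$$
Since $P(z)$ has no constant term, each coefficient in (3) is a finite sum of compositions of the kernels just defined.

We now separate failed and successful attempts by setting
$$K_{ji}(dt)=\sum_nW_n(j;dt-nh,i)\,1_{\{0<t-nh<T\}},\qquad C_j=\sum_nW_n\big(j;\{r\ge T\}\big)\,\delta_{nh}.$$
The matrix measure $K$ describes the time from one interruption to the next. The column $C$ describes the time from an interruption to the start of the next attempt, when that attempt succeeds. Define $K^0$ and $C^0$ from $W^0$ in the same way.

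Both $K$ and $C$ are supported on $[h,\infty)$. Conditioning on the number of interruptions therefore yields, for $t\ge0$,
$$\Pr[T_{ED}\le T+t]=\Big(C^0+\sum_{k=0}^{\lfloor t/h\rfloor-1}K^0*K^{*k}*C\Big)\big([0,t]\big). \tag{4}$$

### B. Phase-Type Idle or Busy Periods

In general, the compositions in (3) are integrals over remaining idle times. They can be replaced by finite matrix products if either kind of period is of phase type. In this subsection, an initial condition inside a phase-type period is specified by a law on its phases.

*1) Phase-type idle periods.* Let $F$ be arbitrary and let $G(dx)=ae^{Sx}b\,dx$. Here $S$ is a transient subgenerator, the rows of $a$ are initial phase laws, and $b$ contains the exit rates into the busy types.

The phase can now serve as the state. Thus (3) holds with the finite matrices
$$Q_t=\int_{[0,t]}U(dx)\,ae^{S(t-x)},\qquad P_t=e^{St}+\int_0^te^{Sx}b\,Q_{t-x}\,dx, \tag{5}$$
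and with $\nu_t$ the row vector of idle-phase probabilities.

Put $y=e^{-sT}$ and $z=e^{-sh}$. A failed attempt has transform
$$\int_0^Te^{-sx}e^{Sx}b\,dx=(sI-S)^{-1}(I-ye^{ST})b.$$
Let $M=M(y,z)=(I-ye^{ST})\,b\,W(z)$. Summing over the number of failures gives
$$\begin{aligned}E\,e^{-s(T_{ED}-T)}&=W^0(z)\sum_{j\ge0}\big((sI-S)^{-1}M\big)^je^{ST}\mathbf 1\\&=W^0(z)\big[I+(sI-S-M)^{-1}M\big]e^{ST}\mathbf 1.\end{aligned} \tag{6}$$
Dividing by $s$ and inverting, we obtain
$$\Pr[T_{ED}\le T+t]=\sum_{\substack{k,n\ge0\\kT+nh\le t}}[y^kz^n]\;W^0(z)\Big(I+\int_0^{t-kT-nh}e^{x(S+M)}dx\;M\Big)e^{ST}\mathbf 1. \tag{7}$$

To justify the inversion, note that $M$ and $W^0$ have absolutely summable coefficients. The sum of the coefficient norms of $e^{x(S+M)}$ therefore grows at most exponentially in $x$. For large $s$, we may transform (7) term by term, and the result is (6) divided by $s$. Both sides of (7) are right-continuous, so they agree for every $t\ge0$.

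*2) Phase-type busy periods.* Now let $G$ be arbitrary and let $F(dx)=ae^{Sx}b\,dx$. Set
$$\tilde U=(e^{Sx}b\,dx)*\sum_{k\ge0}(G*F)^{*k},\qquad R_t=e^{St}+\int_{[0,t]}(\tilde U*G)(dx)\,ae^{S(t-x)}.$$
The matrix $R_t$ contains the transition probabilities between busy phases. Define $\tilde Q_t$ by (1) with $\tilde U$ in place of $U$. Let $\omega_t$ be the vector of busy-phase probabilities under the initial condition, and put
$$R(z)=\sum_{n\ge1}p^{n-1}R_{nh}z^n,\qquad \tilde Q(z)=\sum_{n\ge1}p^{n-1}\tilde Q_{nh}z^n,\qquad \omega(z)=\sum_{n\ge0}\omega_{nh}z^n.$$

Given the PU trajectory, the probability that all sensing instants before $nh$ produce busy reports is the product over these instants of $p+q\,1_{\{\text{busy}\}}$. Expand this product. Each term selects a set of instants at which the channel must be busy. Selected instants have weight $q$, and the others have weight $p$. The Markov property applies at every selected instant, with the busy phase as the state. Summing over the selections gives
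$$\begin{aligned}W(z)&=q\,a\big(I-qR(z)\big)^{-1}\tilde Q(z),\\ W^0(z)&=q\,\nu(pz)+q^2\,\omega(pz)\big(I-qR(z)\big)^{-1}\tilde Q(z).\end{aligned} \tag{8}$$
In particular, $W_n$ is a finite linear combination of the measures $\tilde Q_h,\dots,\tilde Q_{nh}$. We have proved the following result.

**Theorem 1.** *In the model of Section II, the EDT distribution function is the finite sum (4), with $W$ and $W^0$ given by (3). For phase-type idle periods and arbitrary busy periods, it equals (7). For phase-type busy periods and arbitrary idle periods, (3) may be replaced by (8).*

### C. Exponential Idle Periods

For the rest of the paper, $d=1$ and idle periods are exponential with mean $\mu$. The busy periods $B_0,B_1,\dots$ are i.i.d. with an arbitrary distribution of finite mean $\lambda$. We write $\pi_0=\mu/(\lambda+\mu)$.

Let $ST$ be the time from the first access to delivery. By (6), $E\,e^{-sT_{ED}}=W^0(e^{-sh})\Phi(s)$, where
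$$\Phi(s)=E\,e^{-s\,ST}=\frac{e^{-(s+1/\mu)T}}{1-\dfrac{1-e^{-(s+1/\mu)T}}{1+\mu s}\,E\,e^{-sT_{wait}}}. \tag{9}$$
Let $\mathcal E_j$ be the distribution function of a sum of $j$ independent unit exponential variables, with $\mathcal E_0=1_{[0,\infty)}$. Expanding the first line of (6) binomially gives
$$\Pr[T_{ED}\le T+t]=\sum_{0\le k\le j\le n\le t/h}(-1)^k\binom jk e^{-(k+1)T/\mu}\,\mathcal E_j\Big(\frac{t-kT-nh}{\mu}\Big)\,[z^n]\,W^0(z)W(z)^j. \tag{10}$$

To describe a waiting slot, we use a clock that runs only while the channel is idle. Let $N_t$ be a Poisson process of rate $1/\mu$, independent of the $B_i$, and define
$$X_t=t+\sum_{i=1}^{N_t}B_i,\qquad \sigma=\inf\{t\ge0:B_0+X_t\in h\mathbb Z\},\qquad \sigma^\circ=\inf\{t>0:X_t\in h\mathbb Z\}.$$
After an interruption at time 0, the set of idle instants is the range of $B_0+X_t$. The waiting slot under perfect sensing is therefore $B_0+X_\sigma$. Similarly, $X_{\sigma^\circ}$ is the time between consecutive grid points at which the channel is idle. Both stopping times have exponential tails, since every jump-free stretch of length $h$ meets the grid.

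After a sensing error, the channel starts afresh from an idle grid point. Hence
$$T_{wait}\overset d=B_0+X_\sigma+\sum_{i=1}^{H}\Theta_i, \tag{11}$$
where $\Pr[H=k]=qp^k$ and each $\Theta_i$ is distributed as $X_{\sigma^\circ}\ge h$. The variables $B_0+X_\sigma,H,\Theta_1,\Theta_2,\dots$ are independent.

The numbers $P_{nh}$ form the renewal sequence of $\Theta_1/h$. They tend to $\pi_0$ by the key renewal theorem, because the length of a busy-idle cycle has a density. Thus $E\Theta_1=h/\pi_0$. Wald's identity gives $EX_\tau=E\tau/\pi_0$ for integrable stopping times $\tau$. Consequently,
$$E\sigma^\circ=h,\qquad E\,T_{wait}=\lambda+\Big(\kappa+\frac pq\Big)\Big(1+\frac\lambda\mu\Big)h,\qquad\text{where }\kappa:=\frac{E\sigma}{h}. \tag{12}$$
The mean idle time lost in a waiting slot is $(\kappa+p/q)h$.

Consider now the model of [3], in which busy periods are exponential as well. Put
$$\chi=e^{-(1/\lambda+1/\mu)h},\qquad\beta=1-\pi_0+\pi_0\chi,\qquad\gamma=\pi_0+(1-\pi_0)\chi.$$
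Then $Q_{nh}=\pi_0(1-\chi^n)$ and $P_{nh}=\pi_0+(1-\pi_0)\chi^n$. Summing the geometric series in (3) gives
$$W(z)=W^0_{on}(z)=\frac{q(1-\beta)z}{\Delta(z)},\qquad W^0_{off}(z)=\frac{q(1-\beta z)}{\Delta(z)},\qquad\Delta(z)=1-(\beta+p\gamma)z+p\chi z^2. \tag{13}$$
The subscripts give the PU status at the arrival.

Write $\Delta(z)=(1-\theta_1z)(1-\theta_2z)$ with $\theta_1\ge\theta_2$. The $\theta_i$ are real, because they solve $(x-\beta)(x-p\gamma)=p(1-\beta)(1-\gamma)$. They lie in $[0,1)$, because their sum is positive, their product lies in $[0,1)$, and $\Delta(1)=q(1-\beta)>0$. Hence
$$W(z)=\frac{(1-\theta_1)z}{1-\theta_1z}\cdot\frac{1-\theta_2}{1-\theta_2z}.$$

The approximation in [3] uses this product with $(\beta,p)$ in place of $(\theta_1,\theta_2)$. Equivalently, it replaces every $\Theta_i$ by $h$, including those before the first access. The number of attempts has mean $e^{T/\mu}$ and is independent of the waiting times, and $E\Theta_1-h=h\lambda/\mu$. This proves the following result.

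**Corollary 1.** *For exponential busy and idle periods, (10) and (13) give the exact EDT distribution under imperfect sensing. The approximate EDT defined by [3, Eqs. (27), (31)] is stochastically smaller than the true one. Its mean is too small by exactly*
$$e^{T/\mu}\,\frac pq\,\frac\lambda\mu\,h.$$
*For $p>0$, the true mean delay caused by sensing errors is $1+\lambda/\mu$ times the approximate one, however small $h$ and $p$ are.*

### D. Sharp Distribution-Free Bounds

In (12), the shape of the busy distribution enters only through $\kappa$. Waiting for a jump-free stretch of length $h$ gives a bound on $\kappa$ that is exponential in $h/\mu$. In fact, a universal constant suffices.

**Lemma 1.** *For all $h,\mu>0$ and every busy distribution with finite mean, $E\sigma\le2h$.*

The proof is in the Appendix. Because the lemma holds for every busy distribution, it also controls transforms. For $s\ge0$, let
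$$\varphi(s)=E\,e^{-sB_0},\qquad\eta(s)=s+\frac{1-\varphi(s)}{\mu}.$$
Change the measure by the martingale $\varphi(s)^{-1}\exp\{-s(B_0+X_t)+\eta(s)t\}$, and denote the new expectation by $\tilde E$. The process keeps its form, with jump rate $\varphi(s)/\mu$ and busy distribution $e^{-sx}F(dx)/\varphi(s)$. The times $\sigma$ and $\sigma^\circ$ are finite under both measures. Applying Jensen's inequality, Lemma 1 and (12) under the new measure, we get
$$\begin{aligned}E\,e^{-s(B_0+X_\sigma)}&=\varphi(s)\,\tilde E\,e^{-\eta(s)\sigma}\ge\varphi(s)e^{-2h\eta(s)},\\E\,e^{-s\Theta_1}&=\tilde E\,e^{-\eta(s)\sigma^\circ}\ge e^{-h\eta(s)}.\end{aligned}$$
These two transforms are at most $\varphi(s)$ and $e^{-sh}$, respectively. Equation (11) now gives
$$\frac{q\,\varphi(s)\,e^{-2h\eta(s)}}{1-pe^{-h\eta(s)}}\le E\,e^{-sT_{wait}}\le\frac{q\,\varphi(s)}{1-pe^{-sh}}. \tag{14}$$
The right side of (9) increases with $E\,e^{-sT_{wait}}$, so (14) bounds $\Phi(s)$ on both sides.

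Differentiating (9) at zero gives
$$E[ST]=(e^{T/\mu}-1)\Lambda,\qquad\Lambda:=\mu+E\,T_{wait}=(\lambda+\mu)\Big[1+\Big(\kappa+\frac pq\Big)\frac h\mu\Big]. \tag{15}$$
Under continuous sensing, $T_{wait}=B_0$ and $\Lambda=\lambda+\mu$.

The constant $\Lambda$ also governs the distribution for long packets, as in Rényi's theorem on geometric sums. Evaluate (9) at $se^{-T/\mu}$ and let $T\to\infty$. The numerator is $e^{-T/\mu}(1+o(1))$, and the denominator is $e^{-T/\mu}(1+s\Lambda+o(1))$. The wait before the first access is finite and does not depend on $T$. Thus $e^{-T/\mu}T_{ED}$ converges in distribution to an exponential variable with mean $\Lambda$.

It remains to show that the range $0\le\kappa\le2$ is optimal. The choice $B_i=h$ gives $\kappa=0$. For the other end, take $\mu=1$, fix $\theta\in(0,1)$, and put
$$\xi=-\frac{\ln(1-\theta)}{\theta}>1,\qquad h>\xi,\qquad B_i=h-\xi.$$
Modulo $h$, the process $B_0+X_t$ equals $V_t=t-\xi(N_t+1)$. Since $\theta+e^{-\theta\xi}-1=0$, the process $e^{\theta V_t}$ is a martingale. Hence $V$ reaches 0 with probability at most $e^{-\theta\xi}=1-\theta$.

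Let $\tau\le\sigma$ be the exit time of $V$ from $(-h,0)$. Either $V_\tau=0$ or $V_\tau\le-h$, and the second event has probability at least $\theta$. Wald's identity gives $-\xi-(\xi-1)E\tau=EV_\tau\le-\theta h$, so
$$\kappa\ge\frac{\theta-\xi/h}{\xi-1}.$$
Let $h\to\infty$ and then $\theta\to0$. Since $\xi-1=\theta/2+O(\theta^2)$, the right side tends to 2.

Finally, suppose that (14) always held with some $c<2$ in place of 2. Differentiation at $s=0$ would give $\kappa\le c$, contradicting this example. We have established the following result.

**Theorem 2.** *Let idle periods be exponential with mean $\mu$, and let busy periods be i.i.d. with finite mean $\lambda$. Then:*

1. *Equations (12) and (15) hold with a constant $\kappa\in[0,2]$ that does not depend on $p$ or $T$.*
2. *The bounds (14), and the resulting bounds on (9), hold for all $s\ge0$.*
3. *As $T\to\infty$ with everything else fixed, $e^{-T/\mu}T_{ED}$ converges in distribution to an exponential variable with mean $\Lambda$.*
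4. *Over all $h$, $\mu$ and busy distributions, $\inf\kappa=0$ and $\sup\kappa=2$. The constant 2 in (14) cannot be lowered.*

The value 2 is approached above with sensing intervals much longer than $\mu$. The assumption on idle periods cannot simply be dropped. For constant periods with $\lambda+\mu=h$, every sensing instant after an interruption finds the channel busy.

## IV. Application to Secondary Queuing Analysis

We keep the traffic assumptions of Theorem 2. Packets arrive as a Poisson process of rate $1/\psi$, independent of the channel, and are served in order of arrival. Following [3], we distinguish two kinds of packets.

A type 1 packet reaches the head of the queue at a departure. We assume that it is transmitted at once, since the SU has been monitoring the channel. A type 2 packet arrives at an empty system and starts by sensing.

### A. Service Time Moments

The channel is idle at every departure, so its future is independent of the past. The service time of a type 1 packet has transform $\Phi_1=\Phi$ and mean $m_1=(e^{T/\mu}-1)\Lambda$.

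A type 2 packet arrives an exponential time after a departure. Its initial condition therefore gives
$$\nu_t=\int_0^\infty\psi^{-1}e^{-x/\psi}P_{x+t}\,dx.$$
With the corresponding $W^0$ from (3), its service time has transform and mean
$$\Phi_2(s)=W^0(e^{-sh})\Phi(s),\qquad m_2=m_1+h\,(W^0)'(1).$$
This mean is finite. Indeed, the busy periods that start between the departure and the arrival have expected total length at most $\lambda\psi/\mu$. From any idle instant, the expected time to access is bounded, by the argument that led to (12).

### B. Queuing Analysis

The numbers of packets left behind at departures form the Markov chain of an M/G/1 queue with exceptional first service [17]. Since $m_2<\infty$, this chain is positive recurrent if and only if $m_1<\psi$.

Put $A_i(x)=\Phi_i((1-x)/\psi)$, and let $\pi_e$ be the stationary probability that a departure leaves the system empty. The stationary generating function satisfies
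$$\Pi(x)=\pi_eA_2(x)+\frac{\Pi(x)-\pi_e}{x}A_1(x).$$
The normalization $\Pi(1)=1$ gives $\pi_e=(\psi-m_1)/(\psi-m_1+m_2)$.

The packets left behind by a departing packet are exactly those that arrived during its total delay $T_D$. Hence $E\,e^{-sT_D}=\Pi(1-\psi s)$ for $0\le s\le1/\psi$. Solving for $\Pi$ and continuing analytically in $s$, we obtain
$$E\,e^{-sT_D}=\frac{\psi-m_1}{\psi-m_1+m_2}\cdot\frac{\Phi_1(s)-(1-\psi s)\Phi_2(s)}{\Phi_1(s)-1+\psi s}. \tag{16}$$
This determines the delay distribution under imperfect sensing, for which [3] reports simulated means.

By Theorem 2, the queue is stable for every busy distribution of mean $\lambda$ if
$$\psi>(e^{T/\mu}-1)(\lambda+\mu)\Big[1+\Big(2+\frac pq\Big)\frac h\mu\Big]. \tag{17}$$
No constant smaller than 2 makes (17) sufficient for all parameter values.

## V. Conclusion

We derived the exact EDT distribution of a fixed-size packet under non-work-preserving transmission, imperfect periodic sensing and semi-Markov primary traffic with finitely many types. This removes both the exponential assumption and the sensing approximation of [3]. For exponential idle periods and i.i.d. busy periods with finite mean, we also found the sharp range of the delay caused by periodic sensing. The resulting stability guarantee for the secondary queue requires only the mean of the busy distribution.

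## Appendix

We prove Lemma 1. Rescale time so that $\mu=1$.

We may assume that $B_0$ has a density. To see this, add independent uniform variables on $(0,1/n)$ to the $B_i$, and call the new hitting time $\sigma_n$. Almost surely, no left limit of $B_0+X$ at a jump lies in $h\mathbb Z$. For $t<\sigma$, the path on $[0,t]$ therefore has positive distance from $h\mathbb Z$, and it has finitely many jumps. It follows that $\liminf_n\sigma_n\ge\sigma$, and Fatou's lemma transfers the bound from $\sigma_n$ to $\sigma$.

### A. Decomposition at Running Minima

Consider the distances to the next grid point,
$$Y_t=(-B_0-X_t)\bmod h,\qquad Y^\circ_t=(-X_t)\bmod h,$$
with the convention $Y^\circ_0=h$. Both decrease at unit speed between jumps. We stop them when they reach 0, which happens at $\sigma$ and $\sigma^\circ$.

For $0<y<h$, let $\alpha(y)$ be the probability that the first value of $Y$ in $[0,y]$ equals $y$. Let $\zeta(y)$ be the same probability for $Y^\circ$.

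Let $\tau_y$ be the first time at which $(B_0+X_t)\bmod h$ lies in $[0,y]$, and let $D_y$ be its value at that time. Define
$$A(y)=1+E\tau_y,\qquad\rho(y)=\Pr[D_y>0].$$
The function $A$ is bounded and nonincreasing. The function $\rho$ is nondecreasing, since it is the probability of visiting $(0,y]$ before 0. For $0<y<x<h$, the event $0<D_x\le x-y$ implies $D_{x-y}>0$. Thus
$$\Pr[D_x>x-y]\ge\rho(x)-\rho(x-y). \tag{18}$$

While $Y$ is at its running minimum, that minimum decreases at unit speed. Apart from finitely many levels on each path, a level $x$ is passed in this way exactly when the first value in $[0,x]$ is $x$. The expected time spent at the running minimum with level in $dx$ is therefore $\alpha(x)\,dx$. Jumps occur at rate one, so this is also the expected number of jumps that start from the running minimum at a level in $dx$.

After such a jump, the path is distributed as $(x-B_0-X_t)\bmod h$. It returns to $[0,x]$ after time $\tau_x$, at the point $x-D_x$. We call this part of the path an excursion from $x$. The same statements hold for $Y^\circ$, with $\zeta$ in place of $\alpha$. Adding the time spent at the minimum to the time spent in excursions gives
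$$E\sigma=\int_0^h\alpha(x)A(x)\,dx,\qquad h=E\sigma^\circ=\int_0^h\zeta(x)A(x)\,dx. \tag{19}$$

Up to a null event, a level $y$ is skipped exactly when the path starts below $y$ or an excursion from above $y$ ends below it. There is at most one such excursion. Hence
$$1-\zeta(y)=\int_y^h\zeta(x)\Pr[D_x>x-y]\,dx, \tag{20}$$
and, by (18),
$$1-\alpha(y)\ge\int_y^h\alpha(x)\big(\rho(x)-\rho(x-y)\big)\,dx. \tag{21}$$

### B. A Time-Reversal Identity

Let $n(y)$ be the expected number of jumps of $Y^\circ$ that land at a new minimum in $(0,y)$. Each such jump ends an excursion, either from a level above $y$ or from one below $y$. By (20),
$$n(y)=1-\zeta(y)+\int_0^y\rho(x)\zeta(x)\,dx. \tag{22}$$

We compute $n(y)$ in a second way. Put $w_t=(-X_t-B_0)\bmod h$, where $B_0$ plays the role of a jump at time $t$. The compensation formula gives
$$n(y)=\int_0^\infty\Pr\big[w_t<y,\ (-X_u)\bmod h\notin[0,w_t]\text{ for all }0<u\le t\big]\,dt.$$
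The reflection $v\mapsto(w_t-v)\bmod h$ preserves the arc $[0,w_t]$. It sends $-X_u$ to $-B_0-(X_t-X_u)$. Moreover, $(X_t-X_{t-u})_{0\le u\le t}$ has the law of $(X_u)_{0\le u\le t}$, except for the choice of one-sided values at jumps.

That choice does not affect the event. Almost surely, neither one-sided value at a jump equals the endpoint 0, because jump times have densities. Nor does it equal the endpoint $w_t$, because $B_0$ has a density. Therefore
$$n(y)=\int_0^\infty\Pr\big[Y_t<y,\ Y_u>Y_t\text{ for all }0\le u<t\big]\,dt=\int_0^y\alpha(x)\,dx.$$
Comparison with (22) shows that $\zeta$ is Lipschitz and that
$$\zeta(0+)=1,\qquad\zeta'=\rho\zeta-\alpha\quad\text{almost everywhere}. \tag{23}$$
In particular, $\zeta'\ge-1$ and $\zeta(y)\ge1-y$.

### C. An Integral Inequality

We show that
$$\int_0^c(2\zeta-\alpha)\,dx\ge0\qquad\text{for all }0<c<h. \tag{24}$$
For $c\le1$, this follows from $\int_0^c2\zeta\ge2c-c^2\ge c\ge\int_0^c\alpha$.

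Let $c>1$ and write $\varepsilon=1-\alpha$. By (23),
$$2\zeta-\alpha=(\zeta-\zeta^2)'+\rho\zeta(2\zeta-1)+2\varepsilon\zeta. \tag{25}$$
The first term has integral $\zeta(c)(1-\zeta(c))\ge0$. On $(0,\frac12)$, we have $\zeta(y)\ge1-y\ge\frac12$. There the other two terms add up to at least $\rho(y)(\frac12-y)+\varepsilon(y)$.

For the interval $(\frac12,c)$, define
$$g(v)=\begin{cases}\dfrac{v(1-2v)}{1-v},&0\le v\le\frac12,\\[4pt]0,&\frac12<v\le1,\end{cases}\qquad\Gamma(v)=\int_0^vg(w)\,dw.$$
Then $0\le g(v)\le v$ and
$$0\le\Gamma\le\Gamma(\tfrac12)=\tfrac34-\ln2<\tfrac1{16}. \tag{26}$$
Since $\varepsilon-\zeta'=1-\rho\zeta\ge1-\zeta$, we have
$$\rho\zeta(2\zeta-1)\ge-\rho\,g(\zeta)(1-\zeta)\ge-\rho\,g(\zeta)(\varepsilon-\zeta')\ge-\varepsilon\zeta+\rho\,(\Gamma\circ\zeta)'.$$
The last two terms of (25) therefore add up to at least $\rho\varepsilon\zeta+\rho\,(\Gamma\circ\zeta)'$.

Use (21) to bound $\varepsilon$ from below on $(0,\frac12)$, keeping only $x\in(\frac12,c)$. We conclude that the integral in (24) is at least
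$$\begin{aligned}J(\rho)={}&\int_0^{1/2}\rho(y)(\tfrac12-y)\,dy+\int_{1/2}^c\alpha(x)\int_0^{1/2}\big(\rho(x)-\rho(x-y)\big)\,dy\,dx\\&+\int_{1/2}^c\rho(x)\big[\varepsilon\zeta+(\Gamma\circ\zeta)'\big](x)\,dx.\end{aligned}$$

Keep $\alpha$ and $\zeta$ fixed. Then $J$ is linear in $\rho$. Being nonnegative and nondecreasing, $\rho$ is almost everywhere a nonnegative mixture of the indicators $1_{(u,c)}$ with $0\le u<c$. It suffices to prove $J\ge0$ for these indicators.

Put $v=\max(u,\frac12)$. For $x>v$, the inner integral equals $(u+\frac12-x)^+$. Since $\alpha+\varepsilon=1$, we obtain
$$J(1_{(u,c)})\ge\tfrac12\big((\tfrac12-u)^+\big)^2+\int_v^c\min\big\{(u+\tfrac12-x)^+,\zeta(x)\big\}\,dx-\big[\Gamma(\zeta(v))-\Gamma(\zeta(c))\big]. \tag{27}$$

*Case $u\le\frac12$.* Here $\zeta(x)\ge1-x\ge u+\frac12-x$ and $c>u+\frac12$. The integral in (27) thus equals $u^2/2$. The first two terms add up to
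$$\tfrac12\big[(\tfrac12-u)^2+u^2\big]\ge\tfrac1{16}.$$
By (26), the right side of (27) is positive.

*Case $u>\frac12$.* Put $d_1=\min(\zeta(u),\frac12)$ and $d_2=(d_1-(c-u))^+$. Since $\zeta'\ge-1$, the minimum in (27) is at least $(d_1-(x-u))^+$. Its integral is therefore at least $(d_1^2-d_2^2)/2$. Also $\zeta(c)\ge d_2$ and $\Gamma(\zeta(u))=\Gamma(d_1)$. Using $g(w)\le w$, we get
$$\Gamma(\zeta(u))-\Gamma(\zeta(c))\le\Gamma(d_1)-\Gamma(d_2)\le\tfrac12(d_1^2-d_2^2).$$
The right side of (27) is again nonnegative. This proves (24), which extends to $c=h$ by continuity.

Finally, $A$ is bounded, nonnegative and nonincreasing. It is therefore almost everywhere a nonnegative mixture of indicators $1_{(0,c)}$ with $c\le h$. Equations (19) and (24) give
$$2h-E\sigma=\int_0^h\big(2\zeta(x)-\alpha(x)\big)A(x)\,dx\ge0,$$
which proves Lemma 1. ∎
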